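# A Complexity Dichotomy for Conjunctive Inclusion Logic with Symmetric Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify satisfiability for conjunctions of constraints from a fixed finite language over a finite domain and any number of two-sided inclusion atoms of any arity. The problem is in P if the language has a weak near-unanimity polymorphism, and EXP-complete otherwise. The symmetry of the atoms is needed: with one-sided atoms, Horn constraints are already EXP-complete.

## 1 Introduction

Team semantics evaluates a formula on a set of assignments, which allows a logic to express dependencies between variables [17]. Inclusion logic [9] brings the inclusion dependencies of database theory into this framework. Write $T[\mathbf x]$ for the set of values that a tuple $\mathbf x$ takes in a team $T$. The *inclusion atom* $\mathbf x\subseteq\mathbf y$ states that $T[\mathbf x]\subseteq T[\mathbf y]$. Its symmetric version, the *equiextension atom* $\mathbf x\bowtie\mathbf y$, states that $T[\mathbf x]=T[\mathbf y]$.

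For single assignments, the border of tractable satisfiability is known. Schaefer [16] determined it for Boolean constraints. Bulatov [4] and Zhuk [18] proved that the constraint satisfaction problem (CSP) of a finite language is in P if the language has a weak near-unanimity (WNU) polymorphism, and NP-complete otherwise. Under team semantics, even simple constraints can force very large models.

**Example 1.** Take the Boolean constraints $x_i\ne x_i'$ and the atoms
$$x_1\dots x_i\dots x_n\ \bowtie\ x_1\dots x_i'\dots x_n\qquad(1\le i\le n).$$
The atoms say that $T[x_1\dots x_n]$ is closed under flipping any bit. The formula is satisfiable, and every nonempty satisfying team has $2^n$ members.

Satisfiability for propositional inclusion logic is EXP-complete [10]. Mahmood and Virtema [12] looked for the source of this hardness. They showed that the problem is NP-complete for atoms of bounded arity, and in P for formulas without split-junctions. The second result allows only literals next to the atoms. This raises the question of which other constraints remain tractable next to atoms of unbounded arity.

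We answer the question for symmetric atoms, over every finite domain. Let $\mathrm{SAT}(\Gamma,\bowtie)$ ask whether a conjunction of $\Gamma$-constraints and equiextension atoms has a nonempty satisfying team. Neither the number nor the arity of the atoms is bounded.

**Theorem 2.** *Let $\Gamma$ be a finite constraint language over a finite domain. If $\Gamma$ has a WNU polymorphism, then $\mathrm{SAT}(\Gamma,\bowtie)$ is in P. Otherwise it is EXP-complete.*

Since $\mathrm P\ne\mathrm{EXP}$, this determines the tractable languages without any complexity assumption. Table 1 gives an overview.

| Constraints | No atoms | Equiextension atoms | Inclusion atoms |
|---|---|---|---|
| Horn clauses | P | P (Cor. 17) | EXP-complete (Prop. 16) |
| $\Gamma$ with a WNU | P | P (Thm. 2) | can be EXP-complete (Prop. 16) |
| $\Gamma$ without a WNU | NP-complete | EXP-complete (Thm. 2) | EXP-complete (Thm. 2, Prop. 16) |

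*Table 1. Satisfiability of conjunctions. The first column is from [4, 16, 18].*

A formula with $m$ atoms describes an infinite CSP instance that is periodic under the free group of rank $m$. For $m=0$, the tractable side of Theorem 2 is the Bulatov–Zhuk theorem. Instances periodic under $\mathbb Z$ or $\mathbb Z^d$ were studied by Orlin [15], by Marathe et al. [13] for Boolean languages, and by Chen [7], who found two tractable classes. For $m\ge2$ the instance grows exponentially with the radius. Neither unrolling it to polynomial depth nor guessing a team gives an efficient algorithm.

Our proof rests on Zhuk's theory of strong and linear subuniverses [20]. We use it to single out *generic* tuples, and show that these can be represented compactly for every language with a WNU polymorphism. The representation adapts those of Bulatov and Dalmau [5] and Idziak et al. [11], which describe all tuples but exist only for languages with few subpowers. The recursion through monoliths and aligned centralizers follows ideas of Bulatov [4]. The use of tree formulas comes from [3, 18], and the algebra of differences in Section 4 is a version of a construction from commutator theory [8]. No CSP algorithm is used as a black box.

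## 2 Preliminaries

**Teams and constraint languages.** A constraint language $\Gamma$ is a finite set of relations on a finite set $A$. A team satisfies a constraint if all its members do. Variables may be repeated in constraints and atoms.

A *polymorphism* is an operation on $A$ that preserves every relation of $\Gamma$. It is a *WNU* if it has arity at least two and
$$w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y).$$
Unary polymorphisms map satisfying teams to satisfying teams. We may therefore replace $\Gamma$ by its *core*, in which all unary polymorphisms are permutations. This does not affect the existence of a WNU, and a core with a WNU has an idempotent one.

**Algebras.** Until Proposition 16, $\Gamma$ is a core with a WNU polymorphism. A subuniverse $C$ of an algebra $B$ is *absorbing* if some term maps into $C$ all tuples with at most one entry outside $C$. It is *binary absorbing* if the term can be taken binary. It is *central* if it is absorbing and $(a,a)\notin\mathrm{Sg}((\{a\}\times C)\cup(C\times\{a\}))$ for all $a\in B\setminus C$. Here $\mathrm{Sg}$ denotes the generated subuniverse.

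Choose a minimal Taylor reduct [1] of the idempotent polymorphisms of $\Gamma$. In it choose a WNU $w$, of arity $k$, that is *special* [14]:
$$w(x,\dots,x,y)=w(x,\dots,x,w(x,\dots,x,y)).$$
From now on, an *algebra* is a quotient of a subalgebra of a finite power of $(A;w)$. We need two facts.

* **(A1)** A single binary term $f$ witnesses all binary absorptions in all algebras. Indeed, all algebras are minimal Taylor, so a term takes its value in a binary absorbing subuniverse whenever an essential argument lies there [1, Section 5]. Take $f(x,y)=c(x,y,\dots,y)$ for a cyclic term $c$ [2].
* **(A2)** If an algebra is an affine space over $\mathbb F_p$ and $w$ preserves $x_1-x_2=x_3-x_4$, then $w=x_1+\dots+x_k$. This follows from [19, Lemma 4.1], as $w$ is special. In particular $x-y+z$ is a term, so no proper nonempty subuniverse is absorbing.

Relations are subuniverses of products of algebras. A relation is *subdirect* if it projects onto every factor. The identity congruence is denoted by $0$.

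**Strong and linear subuniverses.** The following notions are from [20]. A congruence $\sigma$ of $X$ is *irreducible* if there is a least $\sigma$-saturated subuniverse $\sigma^*$ of $X^2$ properly containing $\sigma$. It is *linear* if, in addition, $\sigma^*$ is a congruence whose blocks modulo $\sigma$ are affine spaces over some $\mathbb F_p$, and
$$\mathrm{Par}_\sigma=\{(x_1,\dots,x_4)\text{ in one }\sigma^*\text{-block}: x_1-x_2=x_3-x_4\text{ modulo }\sigma\}$$
is a subuniverse.

For nonempty subuniverses $C\subsetneq B$ of $X$, we call $C<B$ a *step*

* of type $\mathsf{BA}$ or $\mathsf C$, if $C$ is binary absorbing or central in $B$, respectively;
* of type $\mathsf S$, if $C$ contains a nonempty subuniverse that is both binary absorbing and central in $B$;
* of type $\mathsf L$ or $\mathsf{PC}$, if $C$ is the intersection of $B$ with a block of an irreducible congruence $\sigma$ of $X$, where $B^2\subseteq\sigma^*$ and $B/\sigma$ has no proper nonempty binary absorbing or central subuniverse. The type is $\mathsf L$, or *linear*, if $\sigma$ is linear, and $\mathsf{PC}$ otherwise.

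We fix one type, and where relevant one congruence, for each step that we use. A set is *accessible* if a chain of steps leads to it from $X$. (Zhuk writes $B\lll X$.)

A *bridge* from $\sigma$ on $X$ to $\sigma'$ on $X'$ is a relation $\delta\subseteq X^2\times X'^2$, saturated by these congruences, such that $\mathrm{pr}_{12}\delta\supsetneq\sigma$, $\mathrm{pr}_{34}\delta\supsetneq\sigma'$, and $x_1\,\sigma\,x_2\Leftrightarrow x_3\,\sigma'\,x_4$ for all its tuples. Put $\tilde\delta=\{(x,x'):(x,x,x',x')\in\delta\}$.

An *obstruction* of a subdirect relation $R$ is a family of steps $C_i<B_i$, with $B_i$ accessible, at some of its coordinates, with the following property. No tuple of $R$ has its entries in all the $C_i$, but such a tuple exists once any one $C_j$ is replaced by $B_j$. By subdirectness, an obstruction has at least two steps.

**Proposition 3** (Zhuk [20, Section 2]).

1. *Every accessible $B$ with $|B|>1$ admits a step $C<B$ of type $\mathsf{BA}$, $\mathsf C$, $\mathsf L$ or $\mathsf{PC}$.*
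2. *Nonempty intersections of accessible sets are accessible. So are their images and preimages under surjective homomorphisms.*
3. *An obstruction of $R$ consists of steps of type $\mathsf{BA}$ only, of two steps of type $\mathsf C$, of two steps of type $\mathsf{PC}$, or of linear steps only. In the last case, for any two of its coordinates $i,j$, there is a bridge $\delta$ from the congruence of step $i$ to that of step $j$ with $\tilde\delta\supseteq\mathrm{pr}_{ij}R$.*

**Generic elements.** Call $a\in X$ *generic* if $\{a\}$ is accessible, and let $\mathrm{gen}\,X$ be the set of generic elements. A *box* is a product of accessible sets, called its *sides*.

**Lemma 4.** *Let $R$ be subdirect.*

1. *No obstruction contains a step of type $\mathsf{BA}$. Hence an obstruction is either linear or consists of exactly two non-linear steps.*
2. *If a box misses $R$, then $R$ has an obstruction on any chosen chains for the sides. If the box meets $R$ once the last steps of certain chains are undone, the obstruction contains one of those steps.*
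3. *Every accessible set contains a generic element. A nonempty intersection of $R$ with a box is accessible. A tuple of $R$ is generic iff all its entries are. A surjective homomorphism $X\to Y$ maps $\mathrm{gen}\,X$ onto $\mathrm{gen}\,Y$.*
4. *A nonempty binary absorbing subuniverse $C$ of an accessible set $B\subseteq X$ contains $B\cap\mathrm{gen}\,X$.*

*Proof.* (1) Otherwise all steps have type $\mathsf{BA}$. Apply $f$ to the tuples obtained by relaxing two different steps. The result lies in all the $C_i$.

(2) Undo steps one at a time for as long as the box still misses $R$. The last remaining steps form an obstruction. If it contained none of the designated steps, its sets $C_i$ would contain the sides of a box that meets $R$.

(3) This follows from Proposition 3(1) and (2), applied to the projections of $R$ and to preimages of singletons.

(4) Let $a\in B\setminus C$ be generic. The equality relation meets $B\times\{a\}$ and misses $C\times\{a\}$, contrary to (1) and (2). ∎

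## 3 Representation of the Input

Our recursion changes the domains of the variables, so we work with a many-sorted form of the input.

**Systems.** A *system* $\mathcal S$ consists of variables $v$ with algebras $D_v$ as domains, constraints that are relations on tuples of distinct variables, and equiextension atoms. Variables in corresponding positions of an atom have the same domain. The classes of the equivalence generated by this correspondence are called *tracks*.

A *solution* is a nonempty satisfying team that is a subuniverse of $\prod_vD_v$. Any nonempty union of satisfying teams generates a solution. A team is *generic* if all its values are generic in the respective $D_v$.

To *restrict* $v$ to a subuniverse $F$ is to replace the domains on its track by $F$ and trim the constraints accordingly. Every solution with $T[v]\subseteq F$ survives this, since all variables on a track have the same set of values. If $F=\emptyset$, the system becomes *void*, and we regard all its domains as empty.

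An algebra $X$ is *lean* if $X=\mathrm{Sg}(\mathrm{gen}\,X)$. Homomorphic images of lean algebras are lean.

**Lemma 5.** *Every solution $T$ contains a lean solution $T'$ such that $h(T')=h(T)$ for every homomorphism $h$ on $T$ with lean image.*

*Proof.* For an atom $\mathbf x\bowtie\mathbf y$, Lemma 4(3) gives
$$(\mathrm{gen}\,T)[\mathbf x]=\mathrm{gen}(T[\mathbf x])=\mathrm{gen}(T[\mathbf y])=(\mathrm{gen}\,T)[\mathbf y].$$
So $\mathrm{Sg}(\mathrm{gen}\,T)$ is a solution, and it still maps onto every lean image of $T$. Iterate until nothing changes. ∎

**Unfolding.** Let the atoms be $\mathbf x^i\bowtie\mathbf y^i$ for $1\le i\le m$, and take the free group on $s_1,\dots,s_m$. The *unfolding* of $\mathcal S$ is the following CSP instance. For each group element $g$ it has a *layer*, consisting of variables $(v,g)$ and a copy of all constraints. It also has the equality constraints $(x^i_j,g)=(y^i_j,gs_i)$.

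A satisfying assignment of the unfolding is called a *run*. The layers of a run form a satisfying team. Conversely, since the layers are arranged in a tree, any member of a satisfying team $T$ can be placed at any layer and extended to a run with all layers in $T$.

A *path* is a sequence of variables together with constraints joining consecutive ones, which need not be distinct. Its relation is the composition of the corresponding binary projections. An instance is *cycle-consistent* if the relation of every closed path is reflexive. Its constraints are then subdirect.

**Lemma 6.** *For bounded domain sizes and constraint arities, the sets $\Pi_{uv}$ of relations of paths from $(u,1)$ to $(v,1)$ can be computed in polynomial time.*

*Proof.* Start with the identity relations and the binary projections of the constraints. Close under composition and under the rule $\Pi_{x^i_jx^i_l}=\Pi_{y^i_jy^i_l}$. These rules are sound by the symmetry of the unfolding. They are complete by induction on the length of a path, because a path that leaves a layer through one side of an atom must return through the same side. Each $\Pi_{uv}$ has bounded size. ∎

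**Frames.** The next lemma shows that polynomially many facts determine the generic tuples of a relation. A *fork* of $Q$ at $i$ is the pair of $i$-th entries of two tuples of $Q$ that agree before position $i$.

**Lemma 7.** *Let $Q'\subseteq Q$ be subdirect relations in $D_1\times\dots\times D_n$. Suppose they have the same pairs of generic values in each binary projection and among the forks at each position. Then $\mathrm{gen}\,Q\subseteq Q'$.*

*Proof.* Otherwise take a shortest prefix of a generic tuple of $Q$ that is not a prefix in $Q'$, and discard the later coordinates. Write the prefix as $(\mathbf a,d)$. Let $X$ be the projection of $Q'$ that omits the last coordinate. Then $\mathbf a\in\mathrm{gen}\,X$, and $F=\{c:(\mathbf a,c)\in Q'\}$ is accessible.

On a chain for $\{d\}$, let $C<B$ be the step at which $B$ meets $F$ and $C$ does not. By Lemma 4(2), this step belongs to an obstruction of $Q'$ whose sets all contain the corresponding entries of $(\mathbf a,d)$. The binary projections agree, so the obstruction has more than two steps. Hence $C<B$ is linear, say with congruence $\sigma$.

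Choose a generic $c\in F\cap B$. Then $(c,d)$ is a fork of $Q$, so $(\mathbf b,c),(\mathbf b,d)\in Q'$ for some $\mathbf b$.

For $\mathbf x\in X$ let $F_{\mathbf x}=\{e\in B:(\mathbf x,e)\in Q'\}/\sigma$. The set $X_B$ of all $\mathbf x$ with $F_{\mathbf x}\neq\emptyset$ is accessible. On $X_B$, (A2) shows that each $F_{\mathbf x}$ is an affine space and that
$$F_{w(\mathbf x_1,\dots,\mathbf x_k)}\supseteq F_{\mathbf x_1}+\dots+F_{\mathbf x_k}.$$
Thus one direction space $L$ contains all the others, and the $\mathbf x$ that attain $L$ form a binary absorbing subuniverse of $X_B$. By Lemma 4(4), $\mathbf a$ attains $L$. The tuple $\mathbf b$ shows that $d-c\in L$. So $d/\sigma\in F_{\mathbf a}$ and $F$ meets $C$, a contradiction. ∎

For a subdirect $Q$ of arity $n$ and $1\le i\le n+1$, let $Q^{(i)}$ be the $2n$-ary relation of all $(\mathbf u,\mathbf u')\in Q^2$ that agree before position $i$. A *frame* for $Q$ consists of sets $G_i\subseteq Q^{(i)}$ with one witness for every generic pair in every binary projection of $Q^{(i)}$. For bounded domains it has $O(n^3)$ elements.

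Let $H_i\subseteq Q^{(i)}$ be generated by $\bigcup_{j\ge i}G_j$ and the pairs $(\mathbf u,\mathbf u)$ for all $\mathbf u$ occurring in the frame.

**Lemma 8.** *If all domains are lean, then $\mathrm{gen}\,Q^{(i)}\subseteq H_i$.*

*Proof.* We apply Lemma 7, with the coordinates of $\mathbf u$ before those of $\mathbf u'$. The set $G_i$ supplies the binary projections. It also makes $H_i$ subdirect, since the domains are lean.

A generic fork of $Q^{(i)}$ at $u_j$ or $u'_j$ is a fork of $Q$ at $j$. It therefore has a witness $(\mathbf v,\mathbf v')\in G_j$. At $u_j$, use $(\mathbf v,\mathbf v)$ and $(\mathbf v',\mathbf v')$. At $u'_j$ with $j\ge i$, use $(\mathbf v,\mathbf v)$ and $(\mathbf v,\mathbf v')$. Forks at $u'_j$ with $j<i$ are pairs of equal values. ∎

## 4 Complexity of Inclusion Logic with Symmetric Atoms

We begin with an algorithm that handles generic teams.

**Theorem 9.** *For bounded domain sizes and constraint arities there is a polynomial-time algorithm $\mathbb A$ that, given a system, does one of the following.*

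* *It correctly reports that there is a subdirect solution.*
* *It returns a variable $v$ and a subuniverse $F\subsetneq D_v$ such that $T[v]\subseteq F$ for every generic satisfying team $T$.*

*Proof.* If some $D_v$ is not lean, return $\mathrm{Sg}(\mathrm{gen}\,D_v)$. So assume that all domains are lean.

Frames for a product are obtained by concatenating witnesses. Frames for a projection to initial coordinates are obtained by truncation. Moreover, we can compute the projection of $H_i$ to boundedly many coordinates, with witnesses. To do so, apply $w$ repeatedly and keep one tuple for each new pattern on those coordinates.

Suppose we have a frame for $Q$, and $Q'$ arises by imposing one constraint of bounded arity. For each $j$, compute the subuniverse $F_j$ of entries $u_j$ of those $(\mathbf u,\mathbf u')\in H_1$ with $\mathbf u\in Q'$. By Lemma 8, it contains the $j$-th entry of every tuple of $Q'$ whose entries are generic. If $F_j$ is proper, we say that the constraint *fails* at $j$.

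If it fails nowhere, $Q'$ is subdirect. Each pair required for a frame of $Q'$ then has a generic witness in $Q'^{(i)}$. This witness lies in $H_i$ by Lemmas 4(3) and 8. So we find some witness by projecting $H_i$ to the pair and the two copies of the constraint's scope.

Starting from $\prod_vD_v$, algorithm $\mathbb A$ computes a frame for the set $T_0$ of assignments satisfying the constraints. It then computes frames for
$$T_{i+1}=\{t\in T_i: t(\mathbf x)\in T_i[\mathbf y]\text{ and }t(\mathbf y)\in T_i[\mathbf x]\text{ for all atoms }\mathbf x\bowtie\mathbf y\}.$$
For this it forms $T_i^{2m+1}$, imposes equalities between the first factor and the others, and projects to the first factor.

If a constraint fails at a copy $j$ of $v$, it returns $v$ and $F_j$. This is correct because a generic satisfying team $T$ is contained in every $T_i$. As the atoms are symmetric, each $t\in T$ can be put in *any* of the $2m+1$ factors and completed by members of $T$ so that all equalities hold.

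If nothing fails, the pairs recorded by the frames can only disappear. After polynomially many rounds they are the same for $T_i$ and $T_{i+1}$. Lemma 7 then gives $\mathrm{gen}\,T_i\subseteq T_{i+1}$. For $t\in\mathrm{gen}\,T_i$, the value $t(\mathbf x)$ is thus a generic element of $T_i[\mathbf y]$. It equals $t'(\mathbf y)$ for some $t'\in\mathrm{gen}\,T_i$, and symmetrically. So $\mathrm{gen}\,T_i$ is a satisfying team, and it generates a subdirect solution. ∎

A satisfiable system need not have a generic satisfying team. Most of the remaining work is to shrink the domains until it does. We use a recursion that solves a slightly more general problem.

Some variables that occur in no atom may be declared *extra*. The others are *ordinary*, and their domains are quotients of subalgebras of $(A;w)$. List the isomorphism types of these algebras by nondecreasing size, starting with index $0$. The *level* of a system is the largest index of the domain of an ordinary variable.

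**Theorem 10.** *Fix $\ell$ and $r$. Consider systems of level at most $\ell$ whose domain sizes, constraint arities and number of extra variables are at most $r$. Given such a system and an extra variable $y$ with lean domain, one can decide in polynomial time whether some solution covers $y$, that is, has $T[y]=D_y$.*

We use induction on $\ell$, for all $r$ simultaneously. Only finitely many algebras occur as domains, so their properties can be tabulated. At level $0$ the atoms are vacuous, and we enumerate the values of the extra variables.

Let $\ell>0$, and let $D$ be the algebra of index $\ell$. Call an ordinary variable *top* if its domain is isomorphic to $D$, and identify that domain with $D$.

Suppose $D$ has two nonzero congruences with intersection $0$. Replace each top variable by a pair of variables for the two quotients, constrained to come from an element of $D$. This lowers the level. We may therefore assume that $D$ has a least nonzero congruence $\mu$, its *monolith*.

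Let $\mathcal S/\mu$ arise by factoring the top variables by $\mu$ and replacing the constraints by their images. This system has lower level. Call $\mathcal S$ *stable* if the lean solutions of $\mathcal S/\mu$ together generate a subdirect solution $\overline T$.

**Lemma 11.** *In polynomial time we can apply restrictions that preserve all lean solutions and make $\mathcal S$ void or stable. In the stable case we also obtain the binary projections of $\overline T$.*

*Proof.* By Lemma 5, $\overline T[uv]$ is generated by the lean relations $B$ such that $T[uv]=B$ for some solution $T$ of $\mathcal S/\mu$. To test a given $B$, add an extra variable with domain $B$ that equals $(u,v)$, and apply the induction hypothesis.

Restrict each $v$ to the preimage of $\overline T[v]$, and repeat until nothing changes. A lean solution survives because its image is lean. A variable whose domain shrinks is no longer top, so it is not factored in later rounds. ∎

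We call this procedure *stabilisation*. There are now two cases.

### The congruence $0$ of $D$ is not linear

In this case every linear congruence of $D$ contains $\mu$. We first show that a non-linear obstruction passes through a large relation by way of a single coordinate.

**Lemma 12.** *Let $X\subseteq X_1\times\dots\times X_n$, $R_1\subseteq Y_1\times X$ and $R_2\subseteq X\times Y_2$ be subdirect. A non-linear obstruction $C_1<B_1$, $C_2<B_2$ of $R_1\circ R_2$ is also an obstruction of $R_1^j\circ R_2^j$ for some $j$. Here the superscript means that $X$ is projected to $X_j$.*

*Proof.* Each $R_1^j\circ R_2^j$ contains $R_1\circ R_2$. Suppose that all of them meet $C_1\times C_2$. Consider the subdirect relation of all $(b,\mathbf p,c',c_1,\dots,c_n)$ with
$$(b,\mathbf p)\in R_1,\qquad(\mathbf p,c')\in R_2,\qquad(c_j,p_j)\in R_1^j\ \text{ for all }j.$$
It meets $B_1\times X\times C_2\times B_1^n$, as we can take $c_j=b$.

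It also meets $B_1\times X\times C_2\times C_1^n$. Otherwise there is a two-step obstruction containing $C_1<B_1$ at some $c_j$. Its other coordinate is not $b$ or a $c_l$, since all of these can take a common value in $C_1$. It is not $c'$, by our supposition.

Choose a generic tuple in this box, and view $R_1$ as a relation in $Y_1\times X_1\times\dots\times X_n$. It meets $B_1\times\{\mathbf p\}$. If it missed $C_1\times\{\mathbf p\}$, a two-step obstruction would separate $C_1$ from some $p_j$, which $c_j$ rules out. So $R_1\circ R_2$ meets $C_1\times C_2$, a contradiction. ∎

For stable $\mathcal S$, let $\mathcal S^+$ be $\mathcal S$ with the preimages of all binary projections of $\overline T$ added as constraints.

**Lemma 13.** *Suppose that $0$ is not linear on $D$, that $\mathcal S$ is stable, and that the unfolding of $\mathcal S^+$ is cycle-consistent. Then for each $a\in\mathrm{gen}\,D_y$ some run has value $a$ at $(y,1)$.*

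*Proof.* By compactness it suffices to treat a finite connected set of layers containing layer $1$. Let $W$ consist of the assignments to these layers whose images in $\mathcal S/\mu$ have all layers in $\overline T$ and satisfy the equalities between layers. Let $J$ be this part of the unfolding of $\mathcal S$, with $W$ as one further constraint. All constraints of $J$ are subdirect.

A *tree formula* is a finite instance, built from copies of variables and constraints of $J$, whose incidence graph is a tree. Its solution set is subdirect. A box $K=\prod_zK_z$ on the variables of $J$ induces a box on every tree formula.

**Claim I.** *If $K$ meets $W$, no tree formula has a linear obstruction on chains for the sides of $K$.*

*Proof of Claim.* Suppose that $(C_i<B_i)_i$ is one. To *relax* an occurrence of a top variable $z$ in a constraint, replace it there by a fresh variable $z'$ and add the constraint $z\,\mu\,z'$. Once all original occurrences are relaxed, any element of $W\cap K$ yields a solution within the $C_i$. It therefore suffices to show that a single relaxation preserves the obstruction.

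Cut the tree at the occurrence. Let $P_1$ and $P_2$ be the possible values of $z$ and $z'$ in the two parts, subject to the conditions $C_i$. These sets are disjoint. If the relaxed formula has a solution within the $C_i$, they are accessible and their images in $D/\mu$ intersect. Choose a generic $\mu$-block $M$ that meets both.

On a chain for $P_1$, let $C<B$ be the step at which $B$ meets $P_2\cap M$ and $C$ does not. This step is not linear. For otherwise its congruence contains $\mu$, and since $C$ meets $M$ we get $C\cap M=B\cap M$.

Apply Lemma 4(2) to the second part, with the coordinate $z'$ taken twice, with sides $C$ and $M$. For each $C_i$ use a chain ending in $C_i<B_i$. We obtain an obstruction consisting of $C<B$ and one more non-linear step $C'<B'$. Since $C$ meets $M$, that step lies on the chain of some $C_j$. It precedes the linear step $C_j<B_j$, so $B_j\subseteq C'$.

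The uncut formula has a solution with coordinate $j$ in $B_j$ and the other coordinates in their $C_i$. This solution has $z\in P_1\subseteq C$ and coordinate $j$ in $C'$. That contradicts the new obstruction. ◁

**Claim II.** *No tree formula has a non-linear obstruction $C_1<B_1$, $C_2<B_2$ at two copies of the same variable with $C_1\cap C_2\ne\emptyset$.*

*Proof of Claim.* Such an obstruction would be one for the relation of the path between the copies, which is a closed path in $J$. Each binary projection of $W$ on this path is a composition of subdirect relations along a path of layers. The intermediate algebras have the form $\overline T[\mathbf x]$, where $\mathbf x$ is a side of an atom.

By Lemma 12 we can replace these algebras, one after another, by single coordinates while keeping the obstruction. The result is the relation of a closed path in the unfolding of $\mathcal S^+$. That relation is reflexive, so it meets $C_1\times C_2$. ◁

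Call a box *consistent* if every tree formula has a solution in it. By the claims, the box with side $\{a\}$ at $(y,1)$ and full sides elsewhere is consistent. Let $K$ be a minimal consistent box inside it.

Then $K$ is arc-consistent: every constraint, restricted to $K$, projects onto the sides. Indeed, arc-consistency propagation from $K$ leaves sets defined by tree formulas. These are nonempty and accessible, and they form a consistent box.

Suppose that $|K_z|>1$. Choose a step $C<K_z$ and replace $K_z$ by $C$. The new box meets $W$ and is not consistent. So some tree formula has an obstruction containing the new step. By Claim I it has two steps, and by Claim II only one of them is new. But by arc-consistency, any value in $C$ at one copy of $z$ extends to a solution within $K$. This is a contradiction.

Thus all sides of $K$ are singletons, and they solve $J$. ∎

*Proof of Theorem 10 in this case.* Stabilise, and apply Lemma 6 to $\mathcal S^+$. If some $\rho\in\Pi_{vv}$ is not reflexive, restrict $v$ to $\{a:(a,a)\in\rho\}$ and start again. Lean solutions satisfy $\mathcal S^+$, so they survive.

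Reject if the system becomes void or $D_y$ shrinks. This is correct by Lemma 5. Otherwise accept when the process stops. The layers of the runs from Lemma 13 generate a solution that covers $y$. ∎

### The congruence $0$ of $D$ is linear

Now $\mu=0^*$, and the $\mu$-blocks are affine spaces. We construct an algebra that measures the difference between two elements of a block.

View $\mu$ as a subalgebra of $D^2$. Call a congruence of it *admissible* if the diagonal is a union of its blocks and the map $(c,c')\mapsto(c,c)$ preserves it. The relation $\mathrm{Par}_0$ is admissible, and so are joins of admissible congruences. Let $\Lambda$ be the quotient of $\mu$ by the largest admissible congruence, and write $[c,c']$ for its elements.

Let $\Omega\subseteq\Lambda$ be the image of the diagonal. Thus $[c,c']\in\Omega$ iff $c=c'$. The map $\beta[c,c']=[c,c]$ is a retraction of $\Lambda$ onto $\Omega$, and we write $\Lambda_E=\beta^{-1}(E)$. We call $[c,c]$ the *base* of $c$. Taking bases is a homomorphism $D\to\Omega$ that is constant on $\mu$-blocks.

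**Lemma 14.**

1. *Each $\Lambda_E$ is a vector space with zero $E$ on which $w$ is the sum. It equals $\{[c,c']:c,c'\in N\}$ for some $\mu$-block $N$. Subtraction within fibres is a homomorphism $\ker\beta\to\Lambda$.*
2. *Every nonzero congruence of $\Lambda$ contains $\ker\beta$.*
3. *Let $E\in\mathrm{gen}\,\Omega$ with $|\Lambda_E|>1$. Then $0$ is linear on $\Lambda$, with $0^*=\ker\beta$, and $\{E\}<\Lambda_E$ is a linear step.*
4. *In the situation of (3), let $\delta$ be a bridge from $0$ on $\Lambda$ to a linear congruence $\sigma$, with $\tilde\delta$ subdirect. If $(u,x),(u',x')\in\tilde\delta$ and $x\,\sigma^*x'$, then $\beta u=\beta u'$.*

*Proof.* (1) For a block $N$ with base $E$, let $V_N=\{[c,c']:c,c'\in N\}$. This is a homomorphic image of the translation space of $N$. So it is a vector space with zero $E$ on which $w$ is the sum.

Let $N_1,\dots,N_k$ have base $E$, and let $N$ be the block containing $w(N_1,\dots,N_k)$. Each $v\in V_{N_i}$ equals $w(E,\dots,v,\dots,E)$, and hence lies in $V_N$. So one $V_N$ contains all the others.

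Now take pairs $u_i,v_i$ in common fibres, which may depend on $i$. Write $u_i=[c_i,o_i]$ and $v_i=[c_i',o_i]$, so that $u_i-v_i=[c_i,c_i']$. Then
$$w(\mathbf u)-w(\mathbf v)=[w(\mathbf c),w(\mathbf c')]=w(\mathbf u-\mathbf v).$$

(2) First let $\tau$ be a reflexive relation on $\Lambda$ that relates two distinct elements of a fibre. On each fibre it is invariant under translations. Hence $\{(c,c')\in\mu:[c,c']\,\tau\,[c,c]\}$ is a subuniverse of $D^2$ properly containing $0$. It therefore equals $\mu$, and so $\tau\supseteq\ker\beta$.

Consequently, a congruence $\tau\not\supseteq\ker\beta$ is trivial on fibres. Put
$$\tau'=\{(u-v,\,u'-v'):u\,\tau\,u',\ v\,\tau\,v',\ \beta u=\beta v,\ \beta u'=\beta v'\}.$$
This relation is reflexive, symmetric and preserved by $\beta$. It relates elements of $\Omega$ only to elements of $\Omega$. Its transitive closure pulls back to an admissible congruence, so $\tau'=0$. Taking $u=v$ and $u'=v'$ gives $\tau\subseteq\ker\beta$, and hence $\tau=0$.

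(3) The set $\Lambda_E$ is accessible and has no proper nonempty absorbing subuniverse. By Proposition 3(1), it has a step given by an irreducible congruence, and by (2) this congruence is $0$. We have $0^*\subseteq\ker\beta$, with equality by the first paragraph of (2). Linearity follows from (1). Any block may be used for the step.

(4) The pairs $(u_1,u_2)$ with $(u_1,u_2,x_1,x_2)\in\delta$ for some $x_1\,\sigma^*x_2$ form a reflexive relation. It is nonzero because $\mathrm{pr}_{34}\delta\supseteq\sigma^*$. By (3) it contains $\ker\beta$.

Let $\tau$ consist of all $(u_1-u_2,u_3-u_4)$ such that $\beta u_1=\beta u_2$, $\beta u_3=\beta u_4$, and
$$(u_1,u_2,x_1,x_2),\ (u_3,u_4,x_3,x_4)\in\delta\quad\text{for some }(x_1,\dots,x_4)\in\mathrm{Par}_\sigma.$$
Then $\tau$ is reflexive and symmetric, and it relates $\Omega$ only to $\Omega$. Its transitive closure cannot contain $\ker\beta$, so $\tau=0$ by (2). Finally, $(\beta u,\beta u')\in\tau$. ∎

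Let $\mathcal S$ be stable. An *approximate run* assigns a value to every variable of the unfolding and chooses a tuple from every constraint. The tuple must agree with the values modulo $\mu$ at top variables, and exactly elsewhere.

Each occurrence $e$ of a top variable in a constraint has a *defect* $[c,c']$, where $c$ is the value of the variable and $c'$ is the entry of the tuple. The defect *vanishes* if it lies in $\Omega$. If all defects vanish, the values form a run.

The values and defects of approximate runs form a relation. It is subdirect by stability and Lemma 14(1), since $c$ may vary freely in its block. Two top variables of the unfolding are *aligned* if, across all approximate runs, the base of each determines the base of the other. Consider the following condition.

> **(†)** For each top variable $z$ of the unfolding and each $E\in\Omega$, some approximate run has base $E$ at $z$ and vanishing defects at all variables aligned with $z$.

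**Lemma 15.** *Suppose that $0$ is linear on $D$, and that $\mathcal S$ is stable and satisfies (†). Let $h:D_u\to Y$ be a surjective homomorphism and $a\in\mathrm{gen}\,Y$. If $a\in h(T[u])$ for some solution $T$, then the same holds for some generic satisfying team.*

*Proof.* By compactness it suffices to treat a finite part of the unfolding containing $(u,1)$. Project the relation of values and defects to this part, and add a coordinate $\star$ for the image of $(u,1)$ under $h$. Call the result $R$.

Choose a generic $\omega\in R$ with $\omega_\star=a$, and put $E_e=\beta(\omega_e)$ for each defect coordinate $e$. We show that $R$ meets the box with side $\{a\}$ at $\star$, sides $\{E_e\}$ at the defects, and full sides elsewhere. A generic tuple in this box then solves the finite part with generic values.

The box with sides $\Lambda_{E_e}$ in place of $\{E_e\}$ contains $\omega$. So if our box misses $R$, some obstruction contains a step $\{E_e\}<\Lambda_{E_e}$, and is therefore linear. Let $i$ be another of its coordinates, with congruence $\sigma_i$. By Proposition 3(3) and Lemma 14(4), the $\sigma_i^*$-block of entry $i$ determines the base at $e$ throughout $R$.

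Suppose $i$ is a defect coordinate. If $\sigma_i\supseteq\ker\beta$, then $\Lambda/\sigma_i^*$ is smaller than $\Omega$ and cannot determine all bases. Hence $\sigma_i=0$, and the step at $i$ leads to $\{E_i\}$. The base at $i$ determines the base at $e$ by a surjection $\Omega\to\Omega$, which is a bijection. So the two variables are aligned, and base $E_e$ at $e$ forces base $E_i$ at $i$.

If $\star$ is not in the obstruction, (†) now gives a tuple in all its sets $C_i$. If $\star$ is in it, take a run from $T$ with value $a$ at $\star$. Its defects vanish. Its base at $e$ is determined by $a$, and so is $E_e$, as in $\omega$. Again we have a tuple in all the $C_i$. Both cases are contradictions. ∎

*Proof of Theorem 10 in this case.* Algorithm $\mathbb B$ repeats the following steps. It rejects as soon as the system is void or $D_y$ shrinks.

1. Stabilise the system.
2. Either establish (†), or make a proper restriction that preserves all lean solutions and return to Step 1.
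3. Run $\mathbb A$. Accept if it reports a subdirect solution. Otherwise restrict $v$ to the returned $F$ and return to Step 1.

There are linearly many rounds, and acceptance is correct. Suppose that some solution covers $y$. Steps 1 and 2 preserve this by Lemma 5. In Step 3, Lemma 15 gives generic satisfying teams that attain all of $\mathrm{gen}\,D_y$. They survive the restriction and generate a solution covering $y$. It remains to implement Step 2.

Let $\mathbb B_0$ be $\mathbb B$ without Step 2. Its acceptance is also correct.

**Claim III.** *Suppose that $\Omega$ is lean, and that some solution covers $y$ and attains all bases at every top variable. Then $\mathbb B_0$ accepts.*

*Proof of Claim.* We show that such a solution exists throughout the computation. By Lemma 5 it can be taken lean, so it survives stabilisation. Its runs witness (†). Apply Lemma 15 to $y$ and to the base map of every top variable. The resulting generic teams survive Step 3 and generate another such solution. ◁

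Let $\mathcal S$ be stable. We use the following observation. If a system arises from $\mathcal S$ by restrictions and by factoring some top tracks by $\mu$, then its runs lift to approximate runs of $\mathcal S$. The defects of these lifts vanish at all unfactored variables.

For each top variable $u$ and each proper subuniverse $\Psi$ of $\Omega$, restrict $u$ to the elements with base in $\Psi$ and stabilise. Call the result $\mathcal S^{u,\Psi}$. We have:

> **(∗)** If some copies of $u$ and $v$ are aligned, then the domain of $v$ in $\mathcal S^{u,\Psi}$ misses some base.

Indeed, by stability, each base of that domain occurs at the copy of $v$ in an approximate run in which the copy of $u$ has its base in $\Psi$.

Fix a top variable $v$. The bases $E$ for which the condition in (†) holds at $(v,1)$ form a subuniverse of $\Omega$. We certify such bases in two ways.

First, we certify all bases of the domain of $v$ in each $\mathcal S^{v,\Psi}$. These occur in runs of $\mathcal S^{v,\Psi}/\mu$. By (∗), no variable aligned with $(v,1)$ is factored in that system.

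Second, suppose that $\Omega$ is lean. Let $U$ be the set of top variables $u$ such that, for every proper $\Psi$, the domain of $v$ in $\mathcal S^{u,\Psi}$ misses some base. This is a union of tracks. By (∗), it contains every variable with a copy aligned with $(v,1)$. Factor the top variables outside $U$ by $\mu$, add an extra variable equal to the base of $v$, and run $\mathbb B_0$ for this variable. If it accepts, the observation shows that every base may be certified.

Let $\Omega_v$ be generated by the certified bases. We check that every lean solution $T$ has its bases at $v$ in $\Omega_v$.

* If these bases form a proper subuniverse $\Psi$, then $T$ survives in $\mathcal S^{v,\Psi}$, so they are certified.
* Otherwise $\Omega$ is lean. Moreover, $T$ attains all bases at each $u\in U$. If it did not, it would survive in some $\mathcal S^{u,\Psi}$, contrary to the definition of $U$. By Claim III, $\mathbb B_0$ accepts.

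If $\Omega_v=\Omega$ for all $v$, then (†) holds, by the symmetry of the unfolding. Otherwise restrict some $v$ with $\Omega_v\ne\Omega$ to the elements with base in $\Omega_v$. This implements Step 2.

In total there are polynomially many calls to the lower level, with a bound $r'$ depending only on $r$ and the algebra. This completes the induction. ∎

### Lower bounds

**Proposition 16.** *For every $\Gamma$, satisfiability of $\Gamma$-constraints with inclusion atoms is in EXP. It is EXP-hard for Horn clauses of length at most four with three inclusion atoms.*

*Proof.* For membership, list all assignments that satisfy the constraints, and repeatedly delete those that lack a witness for some atom.

For hardness we simulate alternating polynomial space, as in [10]. Take a machine with binary branching whose computations all halt, and regard halting configurations as their own successors. Encode a configuration by a tuple $\mathbf c$ with one variable for each cell and each possible content, including the head and the state. Add copies $\mathbf c^0,\mathbf c^1,\mathbf c^2$ and variables $d,d^0,d^1,d^2$. The clauses say the following.

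* Three adjacent contents in $\mathbf c$ imply the content of the middle cell in the $j$-th successor $\mathbf c^j$, for $j=1,2$.
* A rejecting state implies $d$. An existential state with $d^1\wedge d^2$ implies $d$. A universal state with either $d^j$ implies $d$.
* $\mathbf c^0$ encodes the initial configuration, and $d^0$ is false.

The atoms are $\mathbf c^jd^j\subseteq\mathbf c\,d$ for $j=0,1,2$.

If the machine accepts, take one assignment for each reachable configuration, with $d$ true iff the machine rejects from it. Conversely, consider any nonempty satisfying team. By induction on the height of the computation tree, $d$ is true in every member whose true $\mathbf c$-variables include the code of a configuration from which the machine rejects. The atom for $j=0$ then shows that the machine accepts. ∎

*Proof of Theorem 2.* If $\Gamma$ has a WNU polymorphism, view the input as a system, add an extra variable with a one-element domain, and apply Theorem 10.

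Otherwise, membership in EXP follows from Proposition 16. For hardness we first make the atoms of that proposition symmetric, adapting an idea of Galliani [9].

Let $\mathbf v$ list all variables. Add bits $b\ne b'$ and the atom $\mathbf vb\bowtie\mathbf vb'$, so that every value of $\mathbf v$ occurs with both values of $b$. Replace $\mathbf x\subseteq\mathbf y$ by $\mathbf z\bowtie\mathbf y$, where the fresh tuple $\mathbf z$ equals $\mathbf x$ if $b=0$ and $\mathbf y$ if $b=1$. Then $T[\mathbf z]=T[\mathbf x]\cup T[\mathbf y]$, so satisfiability is preserved. All constraints are Boolean and have arity at most four.

Since $\Gamma$ is a core without a WNU, there is a map $h$ from a subset of $A$ onto $\{0,1\}$ with the following property [6, 14]. The preimage of every Boolean relation has a primitive positive definition from $\Gamma$ and constants. Substitute these definitions, and remove equalities by identifying variables. A Boolean team lifts by choosing fixed representatives of $0$ and $1$ and arbitrary witnesses. In the other direction, apply $h$.

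It remains to remove the constants. Replace each $a\in A$ by a variable $z_a$. Add constraints saying that $a\mapsto z_a$ is a unary polymorphism, and hence an automorphism. Append all the $z_a$ to both sides of every atom. Given a satisfying team, keep the members that carry one fixed automorphism and apply its inverse. The resulting team satisfies the formula with constants. ∎

**Corollary 17.** *The following problems are in P.*

1. *Satisfiability of a Horn formula, a 2-CNF formula, or a system of linear equations over $\mathbb F_2$, in conjunction with any equiextension atoms.*
2. *For fixed $\Gamma$ with a WNU polymorphism: given conjunctive queries over $\Gamma$, decide whether their answer relations have nonempty subrelations any two of which have equal projections on their shared variables.*

*Proof.* (1) Auxiliary variables reduce the constraints to arity three. The resulting languages have a semilattice, majority or minority polymorphism, respectively, and each of these is a WNU.

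(2) Rename the variables of the queries apart. For each pair of queries, add an atom between the two copies of their shared free variables. A satisfying team projects to suitable subrelations. Conversely, the product of such subrelations, extended by witnesses, is a satisfying team. ∎

## 5 Concluding Remarks

We have shown that every finite language with a WNU polymorphism remains tractable in conjunction with symmetric inclusion atoms, and that every other finite language becomes EXP-complete. On the tractable side, the number of atoms, their arity and the treewidth of the formula may all be unbounded, and the smallest satisfying team may be exponential.

The difference between the two kinds of atom appears in Lemma 5. With symmetric atoms, the generic part of a solution is again a satisfying team. A one-sided atom can demand a non-generic value, and in Proposition 16 this demand starts a computation.

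Our result concerns conjunctions, and says nothing about atoms below a split-junction. The degree of our polynomial depends on $\Gamma$, and we do not know whether this can be avoided. We also leave open the classification under multiteam semantics, where the two sides of an atom must take each value equally often.
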